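# Regret Minimisation in Multi-Armed Bandits When the Arm Memory Is Wiped

Claude

*Autonomous unpublished manuscript*

#### Abstract

Bandit algorithms with a bounded arm memory usually proceed in sub-phases, each of which hands a promising arm or a statistic to the next. We ask how much is lost if nothing is handed over. Call an algorithm *forgetful* if each sub-phase pulls at most $M$ distinct arms and only the sub-phase counter survives its end. For $K$ arms and horizon $T$, we show that the minimax regret of forgetful algorithms is $\Theta(\sqrt{KT\log\log(T/K)})$ for every $M<K$. The upper bound needs only $M=1$; the constant in the lower bound depends on $M$. Thus the price of forgetting is exactly of order $\sqrt{\log\log(T/K)}$.

For infinitely-armed instances, we determine up to constants the trade-off between the quantile regrets that forgetful algorithms can achieve at different quantiles. Although our algorithm never compares two arms, it improves on the best guarantee we know of with unlimited memory, replacing a factor of $\log^{5/2}T$ by $\log\log T$.

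## 1 Introduction

In the stochastic multi-armed bandit problem (Robbins 1952), an agent repeatedly samples one of several unknown distributions, and its regret is its shortfall against the best of them. With $K$ arms and $T$ pulls, the minimax regret is $\Theta(\sqrt{KT})$ (Auer et al. 2003; Audibert and Bubeck 2009). Standard algorithms achieve it by keeping a record for each arm and comparing these records.

Interest in agents that remember less goes back to Robbins (1956) and Cover (1968). Liau et al. (2018) obtain logarithmic problem-dependent regret with a constant number of words, and regret $\tilde O(\sqrt{KT})$ is possible in the same space (see Huang et al. 2026). Our starting point is the UCB-M algorithm of Roy Chaudhuri and Kalyanakrishnan (2020). It runs a sequence of sub-phases, each on $M\ge2$ arms, and *forwards* the most played arm of each sub-phase to the next. Its analysis rests on the quality of the forwarded arm. The other two papers likewise carry an incumbent or a statistic from one group of arms to another. What is this forwarding worth?

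For $M=1$, algorithms that forward nothing have been studied under other criteria. Herschkorn, Peköz, and Ross (1996) maximise the long-run average reward on Bernoulli arms, and Peköz (2003) describes difficulties with that criterion for general rewards. Berry et al. (1997) and Chan and Hu (2018) obtain finite-horizon guarantees under assumptions on the distribution of the means. We are not aware of a minimax analysis. We make three contributions.

First, we give a forgetful algorithm, DESCEND, that has $M=1$ and incurs regret $O(\sqrt{KT\log\log(T/K)})$ for arbitrary bounded rewards. For comparison, the bound for UCB-M is $O(KM+(K^{3/2}/M)\sqrt{T\log(T/KM)})$.

Second, we prove that the iterated logarithm is unavoidable for every $M<K$. This is our main result. For fixed $K$, the optimal forgetful regret is of order $\sqrt{T\log\log T}$ at each of $M=1,\dots,K-1$, and drops to $\sqrt T$ only at $M=K$. Roy Chaudhuri and Kalyanakrishnan (2020) ask for a lower bound beyond $\sqrt{KT}$ under bounded arm memory. We supply one for forgetful algorithms, though not for algorithms that forward information. Known lower bounds of this kind also limit the number of passes over the arms (Agarwal, Khanna, and Patil 2022; He, Ye, and Zhang 2024) or the number of batches (Huang et al. 2026). We limit neither.

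Third, we treat the quantile regret of Roy Chaudhuri and Kalyanakrishnan (2018). No algorithm can be optimal for all quantiles at once (Zhu and Nowak 2020; see also Ji et al. 2026). Zhu and Nowak attain the best trade-off up to a factor of $\log^{5/2}T$, storing polynomially many arms. DESCEND attains it up to $\log\log T$ with one arm, and we show that its trade-off curve is optimal among forgetful algorithms.

## 2 Problem Definition

Each arm $a$ in a set $\mathcal A$ yields i.i.d. rewards in $[0,1]$ with unknown mean $\mu_a$. Let $a_t$ be the arm pulled in round $t$.

**Regret.** For a finite instance with largest mean $\mu^*$, the conventional regret is
$$\mathbb R_T^*=T\mu^*-\sum_{t=1}^T\mathbb E[\mu_{a_t}].$$
In the infinitely-armed setting, the algorithm obtains arms by independent draws from a distribution $P_{\mathcal A}$. For $\rho\in(0,1)$, put $\mu_\rho=\inf\{x:\Pr_{a\sim P_{\mathcal A}}\{\mu_a\le x\}\ge1-\rho\}$, so that $\Pr\{\mu_a\ge\mu_\rho\}\ge\rho$. The $\rho$-regret is
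$$\mathbb R_T(\rho)=T\mu_\rho-\sum_{t=1}^T\mathbb E[\mu_{a_t}].$$

**Forgetful Algorithms.** A forgetful algorithm with arm memory size $M$ runs sub-phases $n=1,2,\dots$ until the horizon is exhausted. Sub-phase $n$ is any randomised bandit procedure that

- starts with an empty history and uses its own random coins;
- makes at least one pull;
- pulls at most $M$ distinct arms, which it may choose adaptively; and
- decides for itself when to stop, possibly never.

The procedure may depend arbitrarily on $n$, $K$ and $T$, and its working space is unlimited. It cannot read the global round number, since that number reveals how long earlier arms were kept and is therefore a statistic of their rewards. UCB-M with its forwarding step deleted is forgetful, and so are the policies of Herschkorn, Peköz, and Ross (1996).

**Notation.** Let $\ell(x)=\ln(e+\ln x)$ for $x\ge1$, and $\ell(x)=1$ for $0<x<1$. Let $\psi(x)=\min\{1,\ell(x)/x\}$. The function $\ell$ is non-decreasing and $\ell(x)/x$ is decreasing. For $x\ge1$,
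$$\ell(x)\le\sqrt x,\qquad \ell(x^2)\le2\ell(x).\tag{1}$$

## 3 Key Intuitions

**The Counter Carries Information.** A sub-phase cannot be told what its predecessors saw, but it does know that all of them stopped. Suppose each sub-phase tries to keep its arm for good whenever the mean exceeds a bar, and the bar falls by $1/B$ per sub-phase. Then the first arm to be kept is likely to be among the best. The same principle lets a descending-price auction coordinate search (Kleinberg, Waggoner, and Weyl 2016).

**The Cost of Descending.** Suppose an arm lying $\delta$ below the bar could be rejected in $O(1/\delta^2)$ pulls. While the bar descends to $\mu^*$, arms with gap $\Delta$ would cost about
$$\sum_{j\ge1}\frac{\Delta}{(\Delta+j/B)^2}\le B.$$
The bar overshoots by about $K/B$ before the best arm is drawn. The total $B+TK/B$ would give regret $\sqrt{KT}$.

**The Iterated Logarithm.** A sub-phase does not know how far the bar is from the arms. Its test must be ready to reject at each of about $\log T$ scales of $\delta$, and each scale is an opportunity to reject a good arm by mistake. Guarding against all of them costs a factor of $\log\log T$. Farrell (1964) discovered this effect for a single sequential test, and Jamieson et al. (2014) applied it to best-arm identification. It does not affect the unconstrained minimax regret. The work in our lower bound is to show that every good forgetful algorithm contains many such tests, and that some instance makes it pay for them.

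## 4 Finite-armed Bandit Instances

### 4.1 Upper-Bounding Conventional Regret

Algorithm 1 describes DESCEND. On a finite instance, $P_{\mathcal A}$ is the uniform distribution.

> **Algorithm 1: DESCEND**
>
> **Input:** $P_{\mathcal A}$ and an integer $B\ge1$.
>
> For each sub-phase $n=1,2,\dots$:
> 1. Draw an arm from $P_{\mathcal A}$.
> 2. Draw $\xi\in\{1/B,2/B,\dots,1\}$ with $\Pr\{\xi\le j/B\}=1/\ell(B/j)$.
> 3. Set the level $y_n=1-n/B$ and the bar $b=y_n+\xi$.
> 4. Pull the arm until the average $\hat\mu_s$ of its $s\ge1$ rewards in this sub-phase satisfies $\hat\mu_s+\sqrt{3\ell(s)/s}<b$.
> 5. Erase everything except $n$.

The algorithm stores one arm and $O(1)$ words. Step 4 uses an iterated-logarithm boundary (Darling and Robbins 1967); Chan and Hu (2018) similarly test each arm against a target. The random offset $\xi$ makes the finest tests rare. It resembles the randomised margin that Jin et al. (2021) use for streaming best-arm identification.

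**Theorem 4.1.** *For $T\ge K\ge2$ and $B=\lceil\sqrt{KT\ell(T/K)}\rceil$, DESCEND incurs*
$$\mathbb R_T^*=O\left(\sqrt{KT\,\ell(T/K)}\right)$$
*on every $K$-armed instance.*

This follows from Theorem 5.1 below. Appendix A proves both.

### 4.2 Lower-Bounding Conventional Regret

**Theorem 4.2.** *For every $M\ge1$ there is $c_M>0$ with the following property. For all $T\ge K>M$, every forgetful algorithm with arm memory size $M$ incurs*
$$\mathbb R_T^*\ge c_M\sqrt{KT\,\ell(T/K)}$$
*on some $K$-armed Bernoulli instance.*

**Proof Summary.** The full proof is in Appendix B. Let $R$ be the worst-case regret, and let $\epsilon$ be a large multiple of $R/T$. To a finite set of means we attach the first sub-phase by which some $M$-tuple of those means has consumed a constant fraction of the horizon. Adding a new largest mean, $\epsilon$ above the others, must bring this index forward. Otherwise we could hide that mean outside the arm memory and cause regret greater than $R$.

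Repeating this step yields $\Omega(1/\epsilon)$ disjoint blocks of sub-phases, each containing $\Omega(K)$ sequential tests (Lemma B.4). Along the way we also insert lower means at many scales. These produce instances on which the tests are run on sub-optimal arms. Each test is slow at half of the scales (Lemma B.3). Averaging gives $R=\Omega(K\log\log(1/\epsilon)/\epsilon)$.

The proof also covers algorithms that begin by shuffling the arms, as UCB-M does. For $M=1$ we can allow any shared randomness.

**Theorem 4.3.** *For $M=1$, Theorems 4.2 and 5.2 remain true if all sub-phases may read a common random seed that is independent of the instance and the rewards.*

The proof is in Appendix C.

## 5 Infinitely-armed Bandit Instances

### 5.1 Upper-Bounding Quantile Regret

**Theorem 5.1.** *For every problem instance, all integers $B,T\ge1$, and all $\rho\in(0,1)$, DESCEND satisfies*
$$\mathbb R_T(\rho)\le3000B+9T\,\psi(\rho B).$$

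The algorithm is not given $\rho$. With $B=\lceil T^\beta\rceil$ for a fixed $\beta\in[1/2,1)$, the bound is
$$O\left(T^\beta+T^{1-\beta}\ell(T)/\rho\right).\tag{2}$$
When a fraction of order $T^{-\alpha}$ of the arms is optimal and $\alpha\le\beta$, Zhu and Nowak (2020, Theorem 1) obtain $O(T^{\max\{\beta,1+\alpha-\beta\}}\log^{5/2}T)$. Bound (2) has the same exponent, with at most $\ell(T)$ in place of the logarithmic factor.

If $T$ is unknown, an external timer can restart DESCEND at each round $2^j$, tuned for horizon $2^j$. The timer lies outside our model, but passes on nothing about the rewards. Summing geometric series preserves both (2) and Theorem 4.1. Taking $\beta=0.67$ and using $T^{0.33}\ell(T)/\rho\le T^{0.66}\ell(T)^2+\rho^{-2}$ gives the last row of Table 1.

*Table 1: Order of the $\rho$-regret bounds when $\rho$ and $T$ are unknown. The first two rows are from Roy Chaudhuri and Kalyanakrishnan (2018; 2020).*

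| Algorithm | Arms stored | Bound |
|---|---|---|
| QRM2 | $T^{0.347}$ | $(\frac1\rho\log\frac1\rho)^{2.89}+T^{0.674}$ |
| QUCB-M | fixed $M\ge2$ | $(\frac1\rho\log\frac1\rho)^{4.89}+T^{0.81}\sqrt{\log T}$ |
| DESCEND with restarts | 1 | $\rho^{-2}+T^{0.67}$ |

### 5.2 Lower-Bounding Quantile Regret

For a given algorithm and horizon, let $W(\rho)$ be the supremum of $\mathbb R_T(\rho)$ over problem instances.

**Theorem 5.2.** *For every $M\ge1$ there is $c_M>0$ with the following property. For any $T\ge1$ and any forgetful algorithm with arm memory size $M$, put $B=W(1/4)$. Then $B\ge1/2$, and for all $\rho\in(0,1/4]$,*
$$W(\rho)\ge c_M\bigl(B+T\,\psi(\rho B)\bigr).$$

The proof is in Appendix B. Together, the two theorems say that any forgetful algorithm is matched by DESCEND with parameter $\lceil W(1/4)\rceil$, simultaneously for all $\rho\le1/4$, up to a factor depending only on $M$. The unconstrained lower bound of Zhu and Nowak (2020) has the form $T/(\rho B)$, and so lacks the factor $\ell(\rho B)$.

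## 6 Conclusion

Wiping the arm memory between sub-phases multiplies the minimax regret by a factor of order $\sqrt{\log\log(T/K)}$. One stored arm achieves this rate, and no fixed arm memory size below $K$ improves its order. In the worst case, this factor is therefore the most that forwarding can save.

Our results concern rates: we have not optimised constants or run experiments. Three questions remain open. The first is the correct dependence on $M$ when it grows with $K$ or $T$. The second is whether Theorem 4.3 extends to $M\ge2$. The third is whether access to the global round number alone can remove the iterated logarithm.

## A Proofs of Theorems 5.1 and 4.1

Let $\tau$ be the length of a sub-phase of DESCEND, ignoring the horizon, and let $\mu$ be the mean of its arm.

**Lemma A.1.** *Condition on the arm and on the bar $b$.*

1. *If $\mu\ge b$, then $\Pr\{\tau=\infty\}\ge1/2$.*
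2. *If $\delta=b-\mu\in(0,2]$, then $\mathbb E\tau\le54\,\ell(1/\delta)/\delta^2$.*

*Proof.* If $\mu\ge b$, stopping at some $s\in[2^k,2^{k+1})$ requires $s(\mu-\hat\mu_s)>\sqrt{3\cdot2^k\ell(2^k)}$. By Hoeffding's maximal inequality, this has probability at most $e^{-3\ell(2^k)}=(e+k\ln2)^{-3}$. The sum over $k\ge0$ is at most $e^{-3}+1/(2e^2\ln2)<1/2$.

For the second part, put $x=\max\{1,1/\delta\}$ and $s_0=48\ell(x)/\delta^2\le48x^3$. Then $\ell(s_0)\le\ell(x)+\ln7\le3\ell(x)$. So for $s\ge s_0$ we have $\sqrt{3\ell(s)/s}\le\delta/2$, and hence
$$\Pr\{\tau>s\}\le\Pr\{\hat\mu_s\ge\mu+\delta/2\}\le e^{-s\delta^2/2}.$$
Therefore $\mathbb E\tau\le s_0+1+2/\delta^2\le54\ell(x)/\delta^2$. ∎

**Lemma A.2.** *Condition only on the arm. If $\delta=y_n-\mu>0$, then $\mathbb E\tau\le162/\delta^2$.*

*Proof.* Note that $\delta<1$. By (1),
$$\Pr\{\xi\le\sqrt\delta\}\le1/\ell(1/\sqrt\delta)\le2/\ell(1/\delta).$$
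On this event, Lemma A.1 bounds the expected length by $54\ell(1/\delta)/\delta^2$. On its complement, the bound is $54\ell(1/\delta)/\delta\le54/\delta^2$. ∎

**Proof of Theorem 5.1.** If $\rho B<1$, the bound exceeds $T$. So assume $\rho B\ge1$, and put $\eta=\psi(\rho B)\ge1/B$. Generate all sub-phases independently, whether or not they are reached.

Let $n_0$ be the first $n\ge1$ with $y_n\le\mu_\rho$. Let $N$ be the first $n\ge n_0$ whose sub-phase never stops, and put $Y=N-n_0+1$. Every sub-phase that is reached has $n\le N$. Since $y_{n_0}\ge\mu_\rho-1/B$, it also has $\mu_\rho-y_n\le Y/B$.

Put $j_0=\lceil1/\rho\rceil\le B$. For $n\ge n_0+j_0$, the events $\mu\ge\mu_\rho$ and $\xi\le j_0/B$ together imply $\mu\ge b$. By Lemma A.1, each such sub-phase never stops with probability at least $\rho/(2\ell(\rho B))$. Hence
$$\mathbb EY\le j_0+2\ell(\rho B)/\rho\le4B\eta.$$

Write $\Delta=\mu_\rho-\mu$ for the gap of a sub-phase's arm. Call sub-phase $n$ *poor* if $\Delta>\max\{\eta,\,2(\mu_\rho-y_n)\}$. We split the regret into three parts.

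*Sub-phases that are not poor.* These account for at most $T$ pulls, each costing at most $\eta+2Y/B$. Their expected cost is at most $9T\eta$.

*Poor sub-phases with $n\ge n_0$.* Here $y_n-\mu\ge\Delta/2$. By Lemma A.2, the expected cost given the arm is at most $648/\Delta\le648/\eta$. The event $\{N\ge n\}$ is independent of sub-phase $n$. The total is thus at most $648\,\mathbb EY/\eta\le2592B$.

*Poor sub-phases with $n<n_0$.* For $n=n_0-1-j$ we have $y_n-\mu\ge\Delta+j/B$. The law of $\Delta$ is the same in every sub-phase, so the total is at most
$$162\,\mathbb E\Bigl[\mathbf 1\{\Delta>\eta\}\sum_{j\ge0}\frac{\Delta}{(\Delta+j/B)^2}\Bigr]\le162\,(1/\eta+B)\le324B.$$
Adding the three parts proves the theorem. ∎

**Proof of Theorem 4.1.** For uniform $P_{\mathcal A}$ and $\rho=1/(2K)$, we have $\mu_\rho=\mu^*$. The chosen $B$ is at most $2T$, so $\rho B\le T/K$. Theorem 5.1 gives $\mathbb R_T^*\le3000B+18KT\ell(T/K)/B$. ∎

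## B Proofs of Theorems 4.2 and 5.2

Fix a forgetful algorithm for $K>M$ arms, and integers $1\le r\le r'\le\min\{K/2,K-M\}$. Let $R$ and $R'$ be its worst-case regrets over Bernoulli instances with at least $r$ and at least $r'$ optimal arms, respectively. Put $\kappa=(K-M)/r\ge1$.

We have $T\ge R\ge R'\ge1/2$. For the last inequality, give mean 1 to $r'$ random arms and mean 0 to the rest, and consider the first pull. Both theorems follow from the next statement.

**Proposition B.1.** *There is $c>0$, depending only on $M$, such that either $R\ge cT$ or $RR'\ge c\,\kappa T\,\ell(T/R)$.*

**Parameters.** Put
$$\theta=\frac1{8(M+2)^M},\qquad\gamma=\bigl(2e(M+1)\bigr)^{-M}.$$
Let $\epsilon=2^{-q}$ be the power of two satisfying
$$\frac{100R}{\gamma\theta T}\le\epsilon<\frac{200R}{\gamma\theta T}.\tag{3}$$
In particular, $\epsilon\ge1/T$. We may assume that $\epsilon$ is smaller than any prescribed constant depending only on $M$, since otherwise $R\ge cT$.

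Put $G=1/(4\epsilon)$ and $L=\lfloor\sqrt q/2\rfloor$. Define levels and scales by
$$x_g=\tfrac12+g\epsilon\quad(0\le g\le G),\qquad\Delta_k=2^{-kL},\quad D_k=\Delta_k/\epsilon\quad(1\le k\le L).$$
Then $\epsilon^{1/4}\le\Delta_k\le1/4$. Each $D_k$ is an integer dividing $G$, and $D_{k+1}$ divides $D_k$.

**Profiles and Masses.** Cut every sub-phase off after $T$ pulls, which leaves the regret unchanged. Generate all sub-phases independently given the instance, and let $\tau_n\in[1,T]$ be the length of the $n$-th. Let $S_n$ list its arms in order of first pull, padded to $M$ distinct arms with the lowest-numbered unused ones.

A *profile* is a vector $v\in[1/4,3/4]^M$. Under $\Pr_v$, the $j$-th distinct arm pulled in any sub-phase gives Bernoulli rewards with mean $v_j$. Define the *masses*
$$h_n(S,v)=\frac1T\,\mathbb E_v\bigl[\tau_n\mathbf 1\{S_n=S\}\bigr],\qquad h_n(v)=\sum_Sh_n(S,v)\in[1/T,1].$$
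The subscripts in $h_J$, $h_{<N}$ and $h_{\le N}$ denote sums over the indicated indices $n$.

For an instance with mean vector $\nu$, let $\nu_S$ list the means of the arms in $S$. A transcript with $S_n=S$ has the same probability under $\nu$ as under the profile $\nu_S$. Consequently, if all means of $\nu$ lie in a finite set $A$,
$$H_N(\nu):=\frac1T\sum_{n<N}\mathbb E_\nu\tau_n=\sum_{w\in A^M}\sum_{S}h_{<N}(S,w)\,\mathbf 1\{\nu_S=w\}\le\sum_{w\in A^M}h_{<N}(w).\tag{4}$$

**Planted Instances.** Let $s\in\{r,r'\}$ and $x\le3/4$, and let $A\subseteq[1/4,x]$ have between 1 and $M+1$ elements. The distribution $\mathcal P(x,A,s)$ gives mean $x$ to a uniformly random set of $s$ *planted* arms. The other arms receive independent uniform means from $A$. For $v\in A^M$, let $F_{S,v}$ be the event that $S$ contains no planted arm and $\nu_S=v$.

All distributions over instances in this proof are invariant under permutations of the arms, so an initial shuffle makes no difference.

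**Lemma B.2.** *Let $\nu\sim\mathcal P(x,A,s)$. If $\mathbb E[H_N(\nu)\mid F_{S,v}]\le1/4$ for all $S$ and all $v\in A^M$, then the expected regret is at least*
$$\frac{\gamma T}4\sum_{v\in A^M}\Bigl(x-\max_jv_j\Bigr)h_{\le N}(v).$$

*Proof.* Fix $\nu$ and $n\le N$. By Markov's inequality, the sub-phases before $n$ use at most $T/2$ pulls with probability at least $1-2H_N(\nu)$. This event is independent of sub-phase $n$. When it occurs, at least $\tau_n/2$ pulls of that sub-phase fall within the horizon. So if $\nu_S=v$, the runs of sub-phase $n$ with $S_n=S$ contribute regret at least
$$\frac T2\bigl(1-2H_N(\nu)\bigr)\Bigl(x-\max_jv_j\Bigr)h_n(S,v).$$
Since $K-s\ge\max\{M,K/2\}$,
$$\Pr\{F_{S,v}\}=\frac{\binom{K-s}M}{\binom KM}|A|^{-M}\ge\Bigl(\frac{K-s}{eK}\Bigr)^M(M+1)^{-M}\ge\gamma.$$
Integrate the contribution over $F_{S,v}$, and sum over $n$, $S$ and $v$. For fixed $S$ these events are disjoint, so no pull is counted twice. ∎

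The next lemma is a finite-horizon analogue of Farrell's (1964) bound. Put $p=\theta/8$ and $\lambda=p\ln L/256$. Call scale $k$ *costly* for a set of sub-phases $J$ and a profile $v$ if
$$T\,h_J(u)\ge\lambda/\Delta_k^2\quad\text{for every profile }u\text{ with }\|u-v\|_\infty\le2\Delta_k.$$

**Lemma B.3.** *If $J$ is finite and $h_J(v)\ge\theta$, then at least $L/2$ scales are costly for $(J,v)$.*

*Proof.* Run the sub-phases of $J$ in succession, and let $\sigma$ be their total length. This is a sampling procedure on an $M$-armed bandit whose means are given by the profile. By independence, $\mathbb E_v\sigma^2\le(\mathbb E_v\sigma)^2+T\,\mathbb E_v\sigma$. The Paley–Zygmund inequality gives
$$\Pr_v\{\sigma\ge\theta T/2\}\ge\frac{\theta}{4(1+\theta)}\ge p.$$
Put $t_k=p^24^{kL}/64$ for $1\le k\le L+1$. For small $\epsilon$ we have $t_L<\epsilon^{-1/2}\le\theta T/2$. Hence $\Pr_v\{\sigma>t_k\}\ge p$ for all $k\le L$.

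Suppose $k$ is not costly, and let $u$ witness this, so that $\mathbb E_u\sigma<\lambda/\Delta_k^2$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, we have $\mathrm{kl}(u_j,v_j)\le(u_j-v_j)^2/(v_j(1-v_j))\le32\Delta_k^2$. The change-of-measure inequality (Kaufmann, Cappé, and Garivier 2016, Lemma 1) then states that, for a bounded stopping time $\sigma'$ and an event $E$ determined by time $\sigma'$,
$$\mathrm{kl}\bigl(\Pr_u\{E\},\Pr_v\{E\}\bigr)\le32\Delta_k^2\,\mathbb E_u\sigma'.\tag{5}$$

First take $\sigma'=\min\{\sigma,\lfloor t_k\rfloor\}$. The right side of (5) is at most $p^2/2$, so Pinsker's inequality gives $\Pr_u\{\sigma>t_k\}\ge p/2$. By Markov's inequality, $\Pr_u\{\sigma>t_{k+1}\}\le64\lambda/(p^24^L)$, which is at most $p/4$ for large $L$. Thus $E_k=\{t_k<\sigma\le t_{k+1}\}$ has $\Pr_u\{E_k\}\ge p/4$.

Next take $\sigma'=\sigma$ and $E=E_k$ in (5). Since $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$,
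$$\frac p4\ln\frac1{\Pr_v\{E_k\}}\le32\lambda+\ln2,$$
that is, $\Pr_v\{E_k\}\ge2^{-4/p}L^{-1/2}$. The events $E_k$ are disjoint. So at most $2^{4/p}\sqrt L$ scales fail to be costly, and this is at most $L/2$ for large $L$. ∎

**A Chain of Sets of Means.** For a finite non-empty set $A\subseteq[1/4,3/4]$, define
$$m(A)=\min\{n:\ h_{\le n}(v)>\theta\text{ for some }v\in A^M\}.$$
Start with $V_{-1}=\emptyset$. For $g=0,\dots,G$, put
$$A_g=V_{g-1}\cup\{x_g\}\cup\{x_g-\Delta_k:\ D_k\text{ divides }g\},\qquad m_g=m(A_g).$$
Choose a profile $v^g\in A_g^M$ with $h_{\le m_g}(v^g)>\theta$, and let $V_g$ be the set of its coordinates. Then $|V_g|\le M$ and $V_g\subseteq A_g\subseteq[1/4,x_g]$. By minimality,
$$h_{<m_g}(w)\le\theta\quad\text{for all }w\in A_g^M.\tag{6}$$

**Lemma B.4.** *For $1\le i\le G$, some profile $w^i\in(V_{i-1}\cup\{x_i\})^M$ has $h_{<m_{i-1}}(w^i)>2\kappa\theta$.*

*Proof.* Suppose not. Take $\nu\sim\mathcal P(x_i,V_{i-1},r)$ and $N=m_{i-1}$, and condition on any $F_{S,v}$. We bound the conditional expectation of the double sum in (4).

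By (6), each $w\in V_{i-1}^M$ contributes at most $\theta$. Any other $w$ has a coordinate equal to $x_i$, so an event $\{\nu_{S'}=w\}$ requires a specified arm to be planted. Given $F_{S,v}$, the planted set is uniform among the $K-M$ arms outside $S$. The event therefore has conditional probability at most $1/\kappa$, and $w$ contributes at most $2\theta$.

In total, $\mathbb E[H_N(\nu)\mid F_{S,v}]\le2\theta(M+1)^M\le1/4$. Keeping only the term $v^{i-1}$ in Lemma B.2 gives $R\ge\gamma\theta\epsilon T/4$, contradicting (3). ∎

Since $w^i\in A_i^M$, the lemma gives $m_i<m_{i-1}$. The *blocks*
$$J_i=\{m_i,\dots,m_{i-1}-1\}$$
are therefore disjoint, and (6) gives $h_{J_i}(w^i)>2\kappa\theta-\theta\ge\kappa\theta$.

Scan $J_i$, closing a *piece* whenever its mass under $w^i$ reaches $\theta$. There is at least one piece, each has mass below $1+\theta$, and the remainder has mass below $\theta$. So there are at least $d=\lceil\kappa\theta/2\rceil$ pieces. Keep $d$ of them, and let $f_{i,k}$ be the fraction of these for which scale $k$ is costly with profile $w^i$. Lemma B.3 and the definition of a costly scale give
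$$\frac1L\sum_{k=1}^Lf_{i,k}\ge\frac12,\qquad T\,h_{J_i}(u)\ge\frac{d\lambda f_{i,k}}{\Delta_k^2}\quad\text{whenever }\|u-w^i\|_\infty\le2\Delta_k.\tag{7}$$

**Proof of Proposition B.1.** Fix a scale $k$ and a multiple $g$ of $D_k$ with $0\le g<G$. Call $\{g+1,\dots,g+D_k\}$ a *window*. Put $z=x_g-\Delta_k$, and take $\nu\sim\mathcal P(x_g,V_g\cup\{z\},r')$.

All means of $\nu$ lie in $V_g\cup\{z,x_g\}$, which is a subset of $A_g$ with at most $M+2$ elements. By (4) and (6), $H_{m_g}(\nu)\le1/8$. So Lemma B.2 applies with $N=m_g$.

For $g<j<g+D_k$, the integer $D_{k'}$ can divide $j$ only if $k'>k$. Every mean inserted at such a step $j$ is therefore at least $z$. By induction, $V_j\subseteq V_g\cup[z,x_j]$ for $g\le j<g+D_k$. Hence, for $i$ in the window, every coordinate of $w^i$ lies in $V_g\cup[z,x_g+\Delta_k]$.

Let $u^i$ be obtained from $w^i$ by lowering to $z$ every coordinate that exceeds $z$. Then
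$$u^i\in(V_g\cup\{z\})^M,\qquad\|u^i-w^i\|_\infty\le2\Delta_k,\qquad x_g-\max_ju^i_j\ge\Delta_k.$$
The blocks $J_i$ of the window are disjoint subsets of $\{1,\dots,m_g\}$. Lemma B.2 and (7) now give
$$R'\ge\frac{\gamma T\Delta_k}4\sum_{i=g+1}^{g+D_k}h_{J_i}(u^i)\ge\frac{\gamma d\lambda}{4\epsilon}\cdot\frac1{D_k}\sum_{i=g+1}^{g+D_k}f_{i,k}.$$
For each $k$, the windows partition $\{1,\dots,G\}$. Averaging over windows and then over $k$, we obtain
$$R'\ge\frac{\gamma d\lambda}{8\epsilon}.\tag{8}$$

Finally, $d\ge\kappa\theta/2$, and (3) gives $1/\epsilon>\gamma\theta T/(200R)$. For small $\epsilon$ this also gives $T/R\le\epsilon^{-2}$, so $\ell(T/R)\le\ln(e+2q)\le3\ln L$. Substituting in (8) proves the proposition. ∎

**Proof of Theorem 4.2.** Take $r=r'=1$, so that $R'=R$ and $\kappa=K-M\ge K/(M+1)$. There are three cases.

- If $R\ge cT$, the claim holds because $\ell(T/K)\le T/K$.
- If $T/R<(T/K)^{1/4}$, then $R>\sqrt{KT}\,(T/K)^{1/4}\ge\sqrt{KT\ell(T/K)}$ by (1).
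- Otherwise $\ell(T/R)\ge\ell(T/K)/4$ by (1), and Proposition B.1 gives $R^2\ge cKT\ell(T/K)/(4(M+1))$. ∎

**Proof of Theorem 5.2.** Take an even $K\ge\max\{2M,1/\rho\}$, and let $P_{\mathcal A}$ be uniform on $K$ arms. The given algorithm is then a forgetful $K$-armed algorithm. Put $r=\lfloor\rho K\rfloor+1\le2\rho K$ and $r'=K/2$, so that $r\le r'$ and $\kappa\ge1/(4\rho)$.

An instance with at least $r$ optimal arms has $\mu_\rho=\mu^*$, and one with at least $r'$ has $\mu_{1/4}=\mu^*$. Hence $W(\rho)\ge R$ and $B\ge R'\ge1/2$. By Proposition B.1, either $R\ge cT$, or
$$R\ge\frac{cT\,\ell(T/R)}{4\rho B}.$$
Consider the second alternative.

- If $\rho B\le1$, then $R\ge cT/4$.
- If $\rho B>1$ and $T/R\ge\sqrt{\rho B}$, then (1) gives $R\ge cT\psi(\rho B)/8$.
- If $\rho B>1$ and $T/R<\sqrt{\rho B}$, then $R>T/\sqrt{\rho B}\ge T\psi(\rho B)$, again by (1).

So $W(\rho)\ge\min\{1,c/8\}\,T\psi(\rho B)$ in every case. Also $W(\rho)\ge B$, because $\mu_\rho\ge\mu_{1/4}$. ∎

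## C Proof of Theorem 4.3

It suffices to prove Proposition B.1 for $M=1$ with a shared seed. We keep the parameters of Appendix B, with $R$ and $R'$ now defined using regret averaged over the seed. For a particular seed, some of the order relations in Lemma B.4 may fail. We extract a long ordered subsequence by a dyadic argument, in the spirit of monotonicity testing (Ergün et al. 2000).

**Fixing the Seed.** Repeatedly halving $[0,G]$ gives a binary tree of fewer than $2G$ intervals, whose leaves are the *cells* $[i-1,i]$. We refer to such a cell by its index $i$. Given the seed, define two kinds of expected regret:

- $Q_I$, under $\mathcal P(x_{g'},\{x_g\},r)$, for each interval $I=[g,g']$ of the tree;
- $Q'_{i,k}$, under $\mathcal P(x_{i-1},\{x_{i-1}-\Delta_k\},r')$, for each cell $i$ and scale $k$.

By Markov's inequality, some seed satisfies both
$$\sum_IQ_I\le6GR,\qquad\frac1{GL}\sum_{i,k}Q'_{i,k}\le3R'.$$
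Fix this seed. The algorithm is now forgetful in the original sense. Redefine $m_g=m(\{x_g\})$.

**Ordered Blocks.** Write $|I|=g'-g$, and call $I$ *bad* if $Q_I\ge\gamma\theta|I|\epsilon T/4$. By (3), the bad intervals have total length at most $G/4$. If $I=[g,g']$ is not bad, the proof of Lemma B.4, with gap $|I|\epsilon$, gives $h_{<m_g}(x_{g'})>2\kappa\theta$. In particular, $m_{g'}<m_g$.

Call a cell *clean* if it is not bad and no tree interval containing it has a bad sibling. A bad interval $I$ spoils at most $2|I|$ cells, so at least half of the cells are clean.

The stretch between two clean cells $i<i'$ is a concatenation of siblings of tree intervals containing one of the two. None of these is bad, so $m_{i'-1}\le m_i$. Therefore the blocks $J_i=\{m_i,\dots,m_{i-1}-1\}$ of clean cells are disjoint and move earlier as $i$ grows. They also satisfy $h_{J_i}(x_i)>\kappa\theta$.

For clean $i$, define $f_{i,k}$ as before with $w^i=x_i$, so that (7) holds. For other $i$, put $f_{i,k}=0$. The average of $f_{i,k}$ over all $i$ and $k$ is at least $1/4$.

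**Charging the Blocks.** Fix a scale $k$ and a clean cell $i$. Put $z=x_{i-1}-\Delta_k$ and $N=\min\{m_{i-1},m(\{z\})\}$. Under $\mathcal P(x_{i-1},\{z\},r')$, inequality (4) gives $H_N\le2\theta\le1/4$. By Lemma B.2,
$$Q'_{i,k}\ge\frac{\gamma T\Delta_k}4\min\{\theta,\ h_{\le m_{i-1}}(z)\}.$$

Let $\phi_{i,k}=D_k^{-1}\sum_{i'}f_{i',k}\in[0,1]$, where the sum is over $i'\ge i$ in the scale-$k$ window containing $i$. For each clean $i'$ in this sum, $J_{i'}\subseteq\{1,\dots,m_{i-1}\}$ and $|x_{i'}-z|\le2\Delta_k$. So (7) gives
$$Q'_{i,k}\ge\frac\gamma4\,\phi_{i,k}\min\bigl\{\theta T\epsilon^{1/4},\ d\lambda/\epsilon\bigr\}.$$
This also holds for cells that are not clean, if we put $\phi_{i,k}=0$ for them.

Over a window in which $f_{i,k}$ has average $\bar f$, the average of $\phi_{i,k}$ is at least $D_k^{-2}\sum_{i\le i'}f_{i,k}f_{i',k}\ge\bar f^{\,2}/2$. By Jensen's inequality, the overall average of $\phi_{i,k}$ is at least $1/32$. Thus
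$$3R'\ge\frac\gamma{128}\min\bigl\{\theta T\epsilon^{1/4},\ d\lambda/\epsilon\bigr\}.$$
Since $R'\le R\le\epsilon T$, the first term cannot be the minimum once $\epsilon$ is small. We recover (8) with a different absolute constant, and the rest of Appendix B applies unchanged. ∎
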